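# Beyond Averaging: Optimal Tracking of Two-Time-Scale Markov Chains in Colored Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—A parameter driven by a finite-state Markov chain, which moves rapidly inside groups of states and rarely between them, is usually tracked by replacing it with its average over the current group. This paper determines when that reduction loses information, and what replaces it. The horizon is finite, the regressors are known step functions, and the noise is a fixed stationary Gaussian process with known spectral density $N$. If $\sqrt\omega\,N(\omega)$ has a limit in $[0,\infty]$ at high frequency, then the optimal filter converges to the averaged filter for every chain if and only if this limit is infinite. For $N(\omega)\sim\sigma^2|\omega|^{-\gamma}$ with $0\le\gamma<1$, the limit of the optimal filter is identified. It has transitions at $\gamma=1-1/k$, $k=2,3,\dots$. The $k$th-order polyspectrum of the fast motion is invisible below this exponent, is observed in white noise at it, and is observed exactly above it. Polynomial statistics of a finite bank of least-mean-squares (LMS) filters come arbitrarily close to the optimum. When the regressor is constant and every two groups differ in an exactly observed polyspectrum, the least probability of misidentifying the group, suitably normalized, converges to an explicit constant.

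**Index Terms**—Adaptive filtering, colored noise, higher order spectra, two-time-scale Markov chain.

## I. INTRODUCTION

This paper studies how well a rapidly switching parameter can be tracked. Yin, Zhang, Moore, and Liu [1] considered a parameter driven by a Markov chain whose states fall into groups, with transition rates of order $1/\varepsilon$ inside each group. They showed that an LMS algorithm with a fixed step size sees only the group averages as $\varepsilon\to0$. They then proposed to track such signals by combining averaging with hidden Markov filtering.

The proposal was justified for the Wonham filter by Zhang, Yin, and Moore [2]. Related reductions are proved in [3]–[6] for discrete-time models and slow–fast diffusions. In these works the observation noise is white. The noise in [1], however, is correlated, and a correlated noise may be weak at exactly the frequencies where the fast motion has its energy. Then two questions arise. Is the averaged system still the right one to filter? If it is not, what else does the optimal filter see?

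We answer both questions for Gaussian noise whose spectral density satisfies the conditions of Sections II and III. The information carried per unit time by the $k$th-order cumulants of the fast motion is of order $\varepsilon^{k-1}/N(1/\varepsilon)^k$. Averaging is correct when this tends to zero for $k=2$. Otherwise the limit system acquires further observations of the group, one for each order whose information does not vanish. For fractional Gaussian noise, the transitions occur at the Hurst indices $3/4,\,5/6,\,7/8,\dots$. We also prove that no algorithm extracts anything more. In the exactly observed range we obtain the decay of the optimal error probability.

Several ingredients have precedents.

- Higher order spectra are a classical detection tool [7], and the threshold for $k=2$ is of the same kind as the square-integrability criteria for equivalence of Gaussian measures [8].
- For independent samples at low signal-to-noise ratio, the first unmatched moment is known to govern distinguishability [9], and moment estimators are nearly efficient [10].
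- Regimes that change the noise covariance itself are revealed by quadratic variation [11]. Here the noise is the same in all regimes.
- The form of our error asymptotics goes back to Khasminskii and Zeitouni [12], who treated slow chains with conditionally independent observations. See [13] for recent results on window rules.
- Our proofs adapt the change-of-measure argument of Lai [14] and the two-copy exchange of van den Berg [15].

To our knowledge, the limit filter and the error asymptotics below are new.

The paper is arranged as follows. Section II gives the model and the algorithm. Section III identifies the limit of the optimal filter, and Section IV treats the rate of the tracking error. Section V contains examples and Section VI further remarks. Proofs are collected in the Appendix. We write $z'$ for the transpose of $z$, and $K,c$ for positive constants that may change from line to line. Fourier transforms are $\hat g(\omega)=\int g(t)e^{-\mathrm i\omega t}dt$.

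## II. SIGNAL MODEL AND A BANK OF LMS FILTERS

Let $\alpha^\varepsilon(\cdot)$ be a Markov chain on $\mathcal M=\mathcal M_1\cup\dots\cup\mathcal M_l$, where $|\mathcal M_i|=m_i$, with generator
$$Q^\varepsilon=\varepsilon^{-1}\operatorname{diag}(\widetilde Q^1,\dots,\widetilde Q^l)+\widehat Q .$$
Put $\bar\alpha^\varepsilon(t)=i$ when $\alpha^\varepsilon(t)\in\mathcal M_i$. For a fixed $T>0$ we observe
$$y(t)=\varphi'(t)\theta(t)+e(t),\qquad \theta(t)=\widehat\theta(\alpha^\varepsilon(t))\in\mathbb R^r,\qquad 0\le t\le T. \tag{1}$$
The following conditions hold throughout.

**A0)** $\widehat Q$ and the $\widetilde Q^i$ are generators. Each $\widetilde Q^i$ is irreducible, with stationary distribution $\nu^i$. The law of $\alpha^\varepsilon(0)$ does not depend on $\varepsilon$.

**A1)** $\varphi$ is a known right-continuous step function with finitely many jumps, none at $T$.

**A2)** $e$ is a centered stationary Gaussian generalized process, independent of the chain, with $E(\int ge)^2=(2\pi)^{-1}\int|\hat g|^2N\,d\omega$. The density $N$ is even, does not depend on $\varepsilon$, is bounded away from zero on bounded sets, and satisfies $N(\omega)\le K(1+|\omega|^{-\gamma_0})$ for some $\gamma_0\in[0,1)$.

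Observing $y$ means observing $Y(t)=\int_0^ty$ for $t\le T$. The optimal filter $p^\varepsilon$ is the vector of conditional probabilities of the states of $\alpha^\varepsilon(T)$ given this observation.

The process $\bar\alpha^\varepsilon$ converges weakly to a chain $\bar\alpha$ with rates $\bar q_{ij}=\sum_{a\in\mathcal M_i,b\in\mathcal M_j}\nu^i_a\widehat Q_{ab}$; see [16]. Put $\bar\theta(i)=\sum_a\nu^i_a\widehat\theta(a)$. The *averaged system* is
$$\bar y(t)=\varphi'(t)\bar\theta(\bar\alpha(t))+e(t). \tag{2}$$

Our algorithm runs LMS filters with unit regressor and step sizes $j/\varepsilon$, and takes differences:
$$\dot v_j=(j/\varepsilon)(y-v_j),\quad v_j(0)=0,\qquad w_j=v_{j+1}-v_j,\qquad j=1,2,\dots$$
In the fast time $s=t/\varepsilon$, the output $w_j$ has impulse response $h_j(s)=(j+1)e^{-(j+1)s}-je^{-js}$, $s\ge0$. Thus
$$\hat h_j(\omega)=\frac{\mathrm i\omega}{(j+\mathrm i\omega)(j+1+\mathrm i\omega)} .$$

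For $\mathbf j=(j_1,\dots,j_q)$, let $C$ be the stationary covariance matrix of $w=(w_{j_1},\dots,w_{j_q})$ when the input is $e$ alone. The Wick polynomial $:\!w_{j_1}\cdots w_{j_q}\!:$ is the derivative $\partial_{\lambda_1}\cdots\partial_{\lambda_q}\exp(\lambda'w-\lambda'C\lambda/2)$ at $\lambda=0$. The statistics of order $q$ are
$$U_{\mathbf j}(t)=\int_0^t:\!w_{j_1}\cdots w_{j_q}\!:(\tau)\,d\tau. \tag{3}$$

*Remark 2.1:* Computing (3) requires $\varepsilon$ and $N$, but neither the generators nor $\widehat\theta$. Condition A2) allows white noise, and fractional Gaussian noise with $N(\omega)=\sigma^2|\omega|^{1-2H}$, $1/2<H<1$.

## III. LIMIT OF THE OPTIMAL FILTER

### A. Preliminary Results

Let $X^i$ be the stationary chain generated by $\widetilde Q^i$. The fast fluctuation in group $i$ at time $t$ is
$$\zeta^{t,i}(s)=\varphi'(t)[\widehat\theta(X^i(s))-\bar\theta(i)] .$$
Its polyspectrum of order $q\ge2$ is
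$$S_q(t,i)(\omega)=\int_{\mathbb R^{q-1}}\operatorname{cum}\big(\zeta^{t,i}(s_1),\dots,\zeta^{t,i}(s_{q-1}),\zeta^{t,i}(0)\big)\,e^{-\mathrm i\sum_{p<q}\omega_ps_p}\,ds .$$
We regard it as a symmetric function on $\Omega_q=\{\omega_1+\dots+\omega_q=0\}$. Integrals over $\Omega_q$ are taken with respect to $d\omega_1\cdots d\omega_{q-1}/(2\pi)^{q-1}$.

For $0<\gamma<1$, let $\mathbb H_{q,\gamma}$ be the real Hilbert space of symmetric functions on $\Omega_q$ that satisfy $S(-\omega)=\overline{S(\omega)}$ and have finite norm
$$\|S\|^2=\frac1{q!}\int_{\Omega_q}|S(\omega)|^2\prod_{p=1}^q|\omega_p|^\gamma .$$
Summing over the permutations $\pi$ of $\{1,\dots,q\}$, define
$$G_{\mathbf j}(\omega)=\sum_\pi\prod_p\overline{\hat h_{j_{\pi(p)}}(\omega_p)}\,|\omega_p|^{-\gamma}.$$
Then $\langle S_q(t,i),G_{\mathbf j}\rangle=\int_{\Omega_q}S_q(t,i)\prod_p\hat h_{j_p}(\omega_p)$. This is the joint cumulant of the variables $(h_{j_p}*\zeta^{t,i})(0)$. We denote the expectation of their product by $M_{\mathbf j}(t,i)$.

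**Lemma 3.1:** *Each $S_q(t,i)$ belongs to $\mathbb H_{q,\gamma}$, and the $G_{\mathbf j}$ span a dense subspace of $\mathbb H_{q,\gamma}$.*

### B. Weak Convergence

The next condition selects a critical order $k$.

**A3)** For an integer $k\ge2$, we have $\omega^{1-1/k}N(\omega)\to\sigma^2\in(0,\infty]$ as $\omega\to\infty$. If $k\ge3$, we also have $\omega^{1-1/(k-1)}N(\omega)\to0$.

If $N(\omega)\sim c|\omega|^{-\gamma}$ with $0\le\gamma<1$, then A3) holds with $k$ the least integer $\ge2$ such that $\gamma\le1-1/k$. In that case $\sigma$ is finite exactly when $\gamma=1-1/k$.

The *limit observation* $\mathcal O$ consists of the following processes on $[0,T]$:

- **O1)** the averaged observation (2);
- **O2)** the polyspectra $S_q(t,\bar\alpha(t))$, $2\le q<k$, without noise;
- **O3)** if $\sigma<\infty$, the process $\int_0^tS_k(\tau,\bar\alpha(\tau))d\tau+\sigma^kB(t)$, where $B$ is a cylindrical Brownian motion on $\mathbb H_{k,1-1/k}$, independent of $(\bar\alpha,e)$.

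Only the projection of O3) onto the span of the finitely many $S_k(t,i)$ is informative. Define
$$p^0_a=\nu^i_a\,P(\bar\alpha(T)=i\mid\mathcal O),\qquad a\in\mathcal M_i .$$

**Theorem 3.2:** *Assume A0)–A3). As $\varepsilon\to0$, the following hold.*

1. *$p^\varepsilon$ converges in distribution to $p^0$. In particular, the least mean-square error in estimating $\theta(T)$ converges to*
$$E\big|\bar\theta(\bar\alpha(T))-E[\bar\theta(\bar\alpha(T))\mid\mathcal O]\big|^2+\sum_iP(\bar\alpha(T)=i)\sum_a\nu^i_a|\widehat\theta(a)-\bar\theta(i)|^2. \tag{4}$$
2. *For each $\eta>0$ there is a bounded continuous function $\Psi$ of finitely many values of $Y$ and of the statistics (3) of order at most $k$ such that $\limsup E|p^\varepsilon-\Psi|^2\le\eta$. The function, the indices, and the sampling times do not depend on $\varepsilon$.*

We say that *averaging is valid* if $p^\varepsilon$ converges in distribution to the vector $p^0$ computed from O1) alone.

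**Corollary 3.3:** *Assume A2), and suppose that $\sqrt\omega\,N(\omega)$ has a limit in $[0,\infty]$ as $\omega\to\infty$. Averaging is valid for all systems satisfying A0) and A1) if and only if the limit is infinite. If the limit is finite, averaging fails for a chain with three states.*

*Remark 3.4:* The second term in (4) does not depend on the noise, so the state within a group remains untrackable under A3). What the optimal filter recovers is the statistical shape of the fast motion, and through it the group.

## IV. RATES OF TRACKING ERROR

In this section $\varphi$ is constant and $l\ge2$, and we write $S_q(i)$. For $i\ne j$, let $k_{ij}$ be the least $q\ge2$ with $S_q(i)\ne S_q(j)$. Let $P_e^\varepsilon$ be the least probability of error among all estimators of $\bar\alpha^\varepsilon(T)$ based on (1).

**Theorem 4.1:** *Assume A0)–A2) with $\varphi$ constant, and let $|\omega|^\gamma N(\omega)\to\sigma^2\in(0,\infty)$. Suppose that $k=\max_{i\ne j}k_{ij}$ is finite and $1-1/k<\gamma<1$. Put*
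$$\Lambda=\varepsilon^{k(1-\gamma)-1},\qquad d_{ij}=\sigma^{-k}\|S_k(i)-S_k(j)\|_{\mathbb H_{k,\gamma}} .$$
*Then*
$$\lim_{\varepsilon\to0}\frac{\Lambda}{\log\Lambda}\,P^\varepsilon_e=\sum_{i\ne j:\ k_{ij}=k}\frac{2P(\bar\alpha(T)=i)\,\bar q_{ij}}{d_{ij}^2}. \tag{5}$$
*Threshold rules based on finitely many of the statistics (3) come arbitrarily close to this constant.*

The sizes of the groups bound the orders that can occur.

**Proposition 4.2:** *If $k_{ij}$ is finite, then $k_{ij}\le m_i+m_j-1$. For every $k\ge2$ there is a system with $k_{12}=k=m_1+m_2-1$.*

## V. EXAMPLES

### A. A Four-State Chain

Take the generators of [1, Sec. V], with $\widehat\theta(a)=a$ and $\varphi\equiv1$. Then $\bar q_{12}=2$, $\bar q_{21}=3$, and
$$S_2(1)=\frac{4/3}{9+\omega^2},\qquad S_2(2)=\frac{24/7}{49+\omega^2}.$$
Let $N(\omega)\sim\sigma^2|\omega|^{-\gamma}$ and $\pi_i=P(\bar\alpha(T)=i)$. For $0\le\gamma<1/2$, averaging is valid.

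For $1/2<\gamma<1$, the first term of (4) vanishes. In the averaged system that term is positive, because the laws of $\bar y$ given different paths of $\bar\alpha$ are equivalent. Theorem 4.1 gives
$$P_e^\varepsilon\sim\frac{2(2\pi_1+3\pi_2)(2\gamma-1)}{d_{12}^2}\,\varepsilon^{2\gamma-1}\log\frac1\varepsilon,\qquad d_{12}^2=\frac1{4\pi\sigma^4}\int_{\mathbb R}|S_2(1)-S_2(2)|^2|\omega|^{2\gamma}d\omega .$$

### B. Every Transition Occurs

Fix $k\ge2$. Let $\mathcal M_1$ and $\mathcal M_2$ be the even and the odd integers in $\{0,\dots,k\}$. Let $\nu^i$ be the binomial$(k,1/2)$ law conditioned on $\mathcal M_i$, and let $X^i$ be redrawn from $\nu^i$ at unit rate. Take $\varphi\equiv1$ and $\widehat\theta(a)=a+c_i$ on $\mathcal M_i$, with arbitrary constants $c_i$.

The sum $\sum_a(-1)^a\binom ka a^q$ vanishes for $q<k$ but not for $q=k$. Hence the moments of $\nu^1$ and $\nu^2$ first differ at order $k$. A joint moment of order $q$ of $X^i$ is a mixture of products of moments of $\nu^i$ of total order $q$, with weights that do not depend on $i$. Therefore $k_{12}=k$.

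For this chain, averaging is valid when $0\le\gamma<1-1/k$, and the group is identified perfectly in the limit when $1-1/k<\gamma<1$. At $\gamma=1-1/k$ with $c_1=c_2$, the limit is a two-state Wonham filter. For $k=2$, its signal-to-noise ratio $\|S_2(1)-S_2(2)\|^2/\sigma^4$ equals $1/(\pi\sigma^4)$.

## VI. FURTHER DISCUSSIONS

The averaged system is the first member of a hierarchy of limit systems, and the high-frequency decay of the noise spectrum selects the member. LMS filters suffice for all of them, provided that their step sizes are of the order of the fast rates and their outputs are combined nonlinearly.

Gaussianity is used essentially, so the results do not cover the bounded noises of [1]. Random step regressors that are observed, and independent of the chain and the noise, can be included in Theorem 3.2 by conditioning. We have not treated continuously varying regressors or an infinite horizon. Nor have we identified the limit filter for $\gamma\ge1$, where the signal-to-noise ratio over one fast sojourn no longer vanishes.

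## APPENDIX

### A. Notation and Tools

Given $\gamma\in(0,1)$, put
$$\delta=\varepsilon^{(1-\gamma)/2},\qquad L=(\log\delta)^2 .$$
A quantity is *negligible* if it is $O(\delta^p)$ for every $p$. For instance, $e^{-cL}$ is negligible.

*Skeletons.* Write $\widehat Q=\lambda(\widehat P-I)$ with $\widehat P$ stochastic. The chain moves by the fast generators, and it takes a $\widehat P$-step at each point of a Poisson process of rate $\lambda$. Its *skeleton* $\kappa$ lists these points in $[0,T]$, the states just before and after them, and the states at $0$ and $T$.

The fast chains mix exponentially, so the law of $\kappa$ converges in total variation to a law $\Pi$. Under $\Pi$, the states before the points and at $T$ are drawn afresh from the $\nu^i$ of the current group, and the group path is $\bar\alpha$. Given $\kappa$, the path consists of independent bridges. A bridge of fast length at least one has a bounded density relative to the unconditioned chain with the same initial state.

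*Gaussian analysis.* We use the following facts from [17, Chs. 2, 5, 6].

- If $F$ lies in the $q$th Wiener chaos, then $\|F\|_p\le(p-1)^{q/2}\|F\|_2$ for $p\ge2$ (hypercontractivity).
- If $F$ has kernel $f$, then $\Upsilon=\|DF\|^2/q$ has mean $EF^2$ and variance at most $K\max_{0<p<q}\|f\otimes_pf\|^2$. Moreover, $E[Fg(F)]=E[\Upsilon\dot g(F)]$ for Lipschitz $g$.
- A vector of chaos variables of fixed orders, with convergent covariances and vanishing contractions $f\otimes_pf$, is asymptotically Gaussian.

*A whitening filter with finite memory.* For large $R$ define
$$(Hz)(s)=R^{-\gamma/4}z(s)+\frac{\gamma/2}{\Gamma(1-\gamma/2)}\int_0^R\frac{z(s)-z(s-u)}{u^{1+\gamma/2}}\,du .$$
Its transfer function is $\hat H(\omega)=R^{-\gamma/4}+(\mathrm i\omega)^{\gamma/2}+O(R^{-\gamma/2})$, uniformly in $\omega$. Since $\cos(\pi\gamma/4)>0.7$, for large $R$ we have
$$|\omega|^{\gamma/2}+\tfrac12R^{-\gamma/4}\le|\hat H(\omega)|\le|\omega|^{\gamma/2}+2, \tag{6}$$
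and $|\hat H(\omega)|^2\to|\omega|^\gamma$ as $R\to\infty$.

Let $z$ be a bounded step function. Then $|Hz(s)|\le K(1+A_s^{-\gamma/2})$, where $A_s$ is the time since the last jump. Hence, for an interval $I$,
$$\int_I(Hz)^2\le K(1+|I|+\text{number of jumps of }z\text{ in }I). \tag{7}$$
When $z=\zeta^{t,i}$, the number of jumps is dominated by a Poisson variable, and $Hz(s)$ has a finite moment of some order greater than two.

*Proof of Lemma 3.1:* Let $\xi=H\zeta^{t,i}$. On a product of $q$ unit intervals, the moment function of $\xi$ is the expectation of $\xi^{\otimes q}$. By (7), the $L^2$ norm of $\xi^{\otimes q}$ has moments of all orders.

Suppose that the intervals form two families separated by a gap $d$. The chain after the gap can be coupled to an independent copy with failure probability $Ke^{-cd}$, and mixed cumulants of independent families vanish. Thus the $L^2$ norm of the cumulant function on the product decays exponentially in the spread of the intervals. Consequently the cumulant function lies in $L^2(\mathbb R^{q-1})$. Mollifying shows that its Fourier transform is $S_q(t,i)\prod_p\hat H(\omega_p)$. By (6),
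$$\int_{\Omega_q}|S_q(t,i)|^2\prod_p(1+|\omega_p|^\gamma)<\infty, \tag{8}$$
which gives the first assertion.

Now let $S$ be orthogonal to all $G_{\mathbf j}$. By the Cauchy–Schwarz inequality, the multilinear form $\int_{\Omega_q}S\prod_p\hat f_p(\omega_p)$ is continuous in each $f_p$ for the norm $\sup_\omega|\hat f(\omega)|/\min(|\omega|,|\omega|^{-1})$.

The span of the $h_j$ consists of the derivatives of $P(e^{-s})$, where $P$ is a polynomial vanishing at $0$ and $1$. Any $g\in C_c^\infty(0,\infty)$ equals $g_0(e^{-s})$, where $g_0$ is a $C^2[0,1]$ limit of such polynomials. The approximation error and its first two derivatives in $s$ are $o(1)e^{-s}$, and the error vanishes at $s=0$. Thus $\dot g$ is a limit of elements of the span in the above norm.

The form therefore vanishes at $(\dot g_1,\dots,\dot g_q)$ for $g_p\in C_c^\infty(0,\infty)$. It is invariant under common translations, so the same holds for $g_p\in C_c^\infty(\mathbb R)$. Hence $S\prod_p\omega_p=0$ almost everywhere. □

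### B. The LMS Bank

**Lemma A.1:** *Suppose that $|\omega|^\gamma N(\omega)\to\sigma^2\in[0,\infty)$.*

(i) *Let $\gamma=1-1/q$. Jointly with the skeleton and with $Y$, the finite-dimensional laws of the statistics $U_{\mathbf j}$ of order $q$ converge to those of*
$$\int_0^tM_{\mathbf j}(\tau,\bar\alpha(\tau))d\tau+\sigma^q\langle B(t),G_{\mathbf j}\rangle .$$
*Here $B$ is independent of $e$ and of the skeleton, and the limit of $Y$ is $\int_0^t\bar y$.*

(ii) *In the setting of Theorem 4.1, fix a linear combination of Wick polynomials of one order $q\le k$. Let $M(i)$ and $G$ be the corresponding combinations of $M_{\mathbf j}$ and $G_{\mathbf j}$. Let $I\subset[T/2,T]$ be an interval with $1\le\Lambda|I|\le K\log\Lambda$. Condition on a skeleton that has at most one point in $I$ and whose group is $i$ throughout $I$. For fixed $x,\eta>0$, the probability that the average of the combination over $I$ differs from $M(i)$ by at least $x$ is negligible if $q<k$. If $q=k$, it is at most*
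$$4\exp\Big(-\frac{(1-\eta)x^2\Lambda|I|}{2\sigma^{2k}\|G\|^2}\Big)+\text{a negligible term}.$$
*These bounds are uniform in $I$ and in the skeleton.*

*Proof:* In fast time write $w_j=x_j+n_j$, the responses to the signal and to the noise. The $x_j$ are bounded.

We may replace $n_j$ by its stationary version. The difference is a combination of $e^{-js}$ and $e^{-(j+1)s}$ with Gaussian coefficients of variance $O(\delta^{-2})$. In (i) it changes $U_{\mathbf j}$ by $O_P(\varepsilon\delta^{-q})=o_P(1)$, and in (ii) it is exponentially small.

The processes $\delta n_j$ have cross-spectral densities $\hat h_j\overline{\hat h_{j^*}}N_\varepsilon$, where
$$N_\varepsilon(\omega)=\varepsilon^{-\gamma}N(\omega/\varepsilon)\le K(|\omega|^{-\gamma}+|\omega|^{-1}).$$
These densities are dominated by one bounded integrable function, and $N_\varepsilon(\omega)\to\sigma^2|\omega|^{-\gamma}$.

The definition of the Wick polynomial gives
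$$:\!\prod_pw_{j_p}\!:\ =\sum_{A\subset\{1,\dots,q\}}\ \prod_{p\notin A}x_{j_p}\ :\!\prod_{p\in A}n_{j_p}\!: . \tag{9}$$
Average (9) over a fast interval of length $n\to\infty$, and consider the terms separately.

*The term $A=\emptyset$.* Suppose that the group and $\varphi$ are constant on the interval. The integrand is bounded and has exponentially fading dependence on an exponentially mixing chain. Also $\int h_j=0$, so the group mean contributes only a transient. Hence the average differs from $M_{\mathbf j}$ by $O(n^{-1/2})$ in every $L^p$. This remains true under the conditioning in (ii), by the bounded density of bridges.

*The terms $A\ne\emptyset$.* Given the chain, such a term lies in the chaos of order $|A|$. The spectral density of a Wick product of the $\delta n_j$ is a sum of convolutions of the cross-spectral densities, so it is bounded. The variance of the average is thus at most $K\delta^{-2|A|}/n$.

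*The top term.* Let
$$F_{\mathbf j}=\delta^qn^{-1/2}\int:\!\prod_pn_{j_p}\!:ds .$$
The convolutions just mentioned converge uniformly to continuous functions. Evaluating the limits at zero gives $EF_{\mathbf j}F_{\mathbf j^*}\to\sigma^{2q}\langle G_{\mathbf j},G_{\mathbf j^*}\rangle$. Covariances over disjoint intervals tend to zero.

A contraction of the kernel of $F_{\mathbf j}$ is a finite sum of terms, each with squared norm $n^{-2}\operatorname{tr}(T_1T_2T_1^*T_3)$. Here the $T_p$ are convolution operators restricted to the interval, whose kernels are products of cross-covariances. Their symbols are bounded in $L^1\cap L^\infty$. The trace is therefore at most $\|T_2\|\|T_3\|\|T_1\|_{\rm HS}^2\le Kn$, and the contractions are $O(n^{-1/2})$.

In (i) we have $n=t/\varepsilon$ and $\delta^{2q}=\varepsilon$. The terms with $0<|A|<q$ vanish in the limit, and the top term contributes $\sqrt t\,F_{\mathbf j}$ to $U_{\mathbf j}(t)$. The central limit theorem for chaos variables applies jointly with the linear functionals of $e$. These are uncorrelated with $F_{\mathbf j}$, and all of them are independent of the chain. This proves (i).

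In (ii) we have $n=|I|/\varepsilon=\Lambda|I|\delta^{-2k}$. All terms with $0<|A|<k$ have variance $O(\delta^2)$. By hypercontractivity and the estimate for $A=\emptyset$, these terms and the signal term deviate by a fixed amount only with negligible probability.

For $q=k$, the remaining term is $F/\sqrt{\Lambda|I|}$, where $EF^2\to\sigma^{2k}\|G\|^2$. Fix $v>\sigma^{2k}\|G\|^2$. Since $\operatorname{Var}\Upsilon=O(1/n)$, hypercontractivity shows that $E[\Upsilon;\Upsilon>v]$ is negligible. For $0\le\mu,b\le K\sqrt{\log\Lambda}$, the function $g(\mu)=Ee^{\mu\min(F,b)}$ satisfies
$$\dot g(\mu)\le E[Fe^{\mu\min(F,b)}]=\mu E[\Upsilon e^{\mu F};F<b]\le\mu vg(\mu)+\text{negligible},$$
because $e^{\mu b}$ is at most a power of $\Lambda$. Thus $g(\mu)\le2e^{\mu^2v/2}$, and $P(F\ge b)\le2e^{-b^2/(2v)}$. The same holds for $-F$, which proves (ii). □

### C. Weak Signals in White Noise

Fix $R$ and $\sigma_0>0$. Let $\zeta^1,\dots,\zeta^J$ be centered functions of stationary irreducible finite chains, whose polyspectra $S^i_q$ agree for $2\le q<k$. Put $\xi^i=H\zeta^i/\sigma_0$. Let $P_i$ be the law on $[0,n]$ of $dV=\delta\xi^ids+dW$, where $W$ is an independent Brownian motion. Define
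$$\Gamma_{ij}=\frac1{k!\,\sigma_0^{2k}}\int_{\Omega_k}(S^i_k-S^1_k)\overline{(S^j_k-S^1_k)}\prod_p|\hat H(\omega_p)|^2 .$$

**Lemma A.2:** *Let $\delta\to0$ with $n\le\delta^{-K}$.*

(i) *If $n\delta^{2k}\to h\in(0,\infty)$, then under $P_1$ the vector $(\log dP_i/dP_1)_i$ converges to a Gaussian vector with means $-h\Gamma_{ii}/2$ and covariances $h\Gamma_{ij}$.*

(ii) *If $n\delta^{2k}\to\infty$ and $\Gamma_{22}>0$, then for each $\eta>0$, uniformly in the event $A$,*
$$P_2(A)\le e^{(1+\eta)n\delta^{2k}\Gamma_{22}/2}\,\big(P_1(A)+\text{negligible}\big)+o(1).$$

*Proof:* Let $b_i(s)$ be the conditional mean of $\delta\xi^i(s)$ given $V$ up to time $s$. Write $\mathcal E(b)=\exp(\int b\,dV-\frac12\int b^2ds)$. By [18, Ch. 7], $P_i$ has density $\mathcal E(b_i)$ relative to Wiener measure, and $B_i=V-\int b_i\,ds$ is a Brownian motion under $P_i$.

For $s\ge L$, let $\|\xi\|$ be the norm in $L^2[s-L,s]$. With $\xi=\xi^i$, set
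$$Z=\exp\Big(\delta\int_{s-L}^s\xi\,dV-\tfrac12\delta^2\|\xi\|^2\Big),\qquad D_i=\mathsf EZ,\qquad \widehat D_i=\mathsf E[\xi(s)Z],$$
where $\mathsf E$ averages over the chain only. Then $a_i(s)=\delta\widehat D_i/D_i$ is the conditional mean given the increments of $V$ in this window. For $s<L$ put $a_i=b_i$.

Below, $L^p$ refers to Wiener measure. For a fixed path, $\|Z^{\pm1}\|_p\le e^{K\delta^2\|\xi\|^2}$. By (7), $\mathsf Ee^{K\delta^2\|\xi\|^2}$ is bounded and $\mathsf E\|\xi\|^p\le KL^{p/2}$. Jensen's inequality then bounds $D_i^{\pm1}$ and $\widehat D_i$ in every $L^p$.

*Step 1: The window suffices.* Let $\mathcal G$ be the past of the chain up to $s-L$. Put $D^*=\mathsf E[Z|\mathcal G]$ and $a^*=\delta\,\mathsf E[\xi(s)Z|\mathcal G]/D^*$. This is the conditional mean of $\delta\xi(s)$ given $\mathcal G$ and $V$ up to $s$. Both $b_i$ and $a_i$ are projections of it, so $E_i|b_i-a_i|^2\le E_i|a^*-a_i|^2$.

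Take an independent stationary copy of the chain, and mark its functionals by $\circ$. Then
$$a^*-a_i=\frac{\delta\,\mathsf E[(\xi(s)-\xi^\circ(s))ZZ^\circ\mid\mathcal G]}{D^*D_i}.$$
Let $\tau\ge s-L$ be the first time at which the two chains agree throughout $[\tau-R,\tau]$. On $\{\tau\le s\}$, exchange their futures after $\tau$. By the strong Markov property, this preserves their law given both pasts. Since $H$ has memory $R$, it exchanges $\xi$ and $\xi^\circ$ on $[\tau,s]$. It therefore preserves $ZZ^\circ$ and reverses the sign of $\xi(s)-\xi^\circ(s)$.

Thus only the event $\{\tau>s\}$ contributes, and its probability is at most $Ke^{-cL}$. Under $P_i$, the pair consisting of $\mathcal G$ and the window has density $D^*$. Jensen's and Hölder's inequalities give
$$E_i|a^*-a_i|^2\le\delta^2\,\mathsf E\big[(\xi(s)-\xi^\circ(s))^2\,\|ZZ^\circ/D_i\|_1;\ \tau>s\big]\le Ke^{-cL}.$$
Hence $E_i\int_0^n(a_i-b_i)^2ds$ is negligible.

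We have
$$\log\frac{\mathcal E(a_i)}{\mathcal E(b_i)}=\int(a_i-b_i)dB_i-\frac12\int(a_i-b_i)^2ds .$$
Also, $\mathcal E(a_i)$ has Wiener mean at most one. It follows that
$$\|\mathcal E(a_i)-\mathcal E(b_i)\|_1\le2E_i\big|\log(\mathcal E(a_i)/\mathcal E(b_i))\big|\quad\text{is negligible}. \tag{10}$$

*Step 2: Expansion.* Write $Z=\sum_q\delta^qI_q(\xi^{\otimes q})/q!$, where $I_q$ is the multiple Wiener integral on the window. By hypercontractivity, the sum of the terms of order $q$ and higher has $L^p$ norm at most $K(\delta\|\xi\|)^qe^{K\delta^2\|\xi\|^2}$.

The moment functions of the $\xi^i$ agree below order $k$. Let $\Delta_i$ be the difference between the $k$th moment functions of $\xi^i$ and $\xi^1$. It equals the difference between their $k$th cumulant functions, and so lies in $L^2(\mathbb R^{k-1})$. Put $\Phi_i=I_{k-1}(\Delta_i(\cdot,s))/(k-1)!$. In every $L^p$,
$$D_i^{-1}=1+O(\delta L^{1/2}),\qquad D_i-D_1=O(\delta^kL^{k/2}),\qquad\widehat D_i-\widehat D_1=\delta^{k-1}\Phi_i+O(\delta^kL^{k/2}).$$
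Therefore
$$\delta^{-k}(a_i-a_1)=\Phi_i+O(\delta L^{k/2}).$$

By the symmetry of $\Delta_i$ in its $k$ arguments, the region where the last argument is largest carries a fraction $1/k$ of the full integral. Parseval's identity then gives
$$E\Phi_i\Phi_j=\frac1{(k-1)!}\int_{[-L,0]^{k-1}}\Delta_i(u,0)\Delta_j(u,0)\,du\to\Gamma_{ij}.$$

Under any of the laws $P_1,\dots,P_J$, the density of the window tends to one in every $L^p$. So the processes $\delta^{-k}(a_i-a_1)$, $s\ge L$, have bounded moments, and their second moments converge to $\Gamma_{ij}$. They are stationary and depend only on the chain and the noise in $[s-L-R,s]$. Covariances of their products thus decay exponentially beyond lag $L+R$. The initial interval $[0,L]$ contributes $O(\delta^2L)$ to the integral below. Since $L/n\to0$, Chebyshev's inequality yields, under each of these laws,
$$\frac1{n\delta^{2k}}\int_0^n(a_i-a_1)(a_j-a_1)ds\to\Gamma_{ij}\quad\text{in probability}. \tag{11}$$

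*Step 3: Conclusion.* By (10), the ratio $dP_i/dP_1$ differs by $o(1)$ in $L^1(P_1)$ from
$$\exp\Big(\int(a_i-b_1)dB_1-\tfrac12\int(a_i-b_1)^2ds\Big).$$
Step 1, (11), and the central limit theorem for continuous martingales give (i).

Under $P_2$, Step 1 and (11) give
$$\log(\mathcal E(a_2)/\mathcal E(a_1))=(1+o_P(1))\,n\delta^{2k}\Gamma_{22}/2 .$$
Split $A$ according to whether this logarithm exceeds $(1+\eta)n\delta^{2k}\Gamma_{22}/2$, and apply (10) for $i=1,2$. This proves (ii). □

### D. A More Informative Observation

Suppose that $\liminf_{\omega\to\infty}\omega^\gamma N(\omega)>\sigma_0^2$. Put
$$z(s)=\varphi'(\varepsilon s)[\theta(\varepsilon s)-\bar\theta(\bar\alpha^\varepsilon(\varepsilon s))]\quad\text{on }[0,T/\varepsilon],$$
and $z=0$ elsewhere. Define
$$N_2(\omega)=\sigma_0^2\varepsilon^\gamma/|\hat H(\varepsilon\omega)|^2,\qquad N_1=N-N_2 .$$
By (6), $N_2\le\min(\sigma_0^2|\omega|^{-\gamma},K\varepsilon^\gamma)$. Hence $cN\le N_1\le N$ for small $\varepsilon$, and $N_1\to N$ pointwise.

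Let $e_1$ have spectral density $N_1$, and let $e_1$, $W$, and the chain be independent. Consider the pair
$$y_1=\varphi'\bar\theta(\bar\alpha^\varepsilon)+e_1\ \text{ on }[0,T],\qquad dV=(\delta/\sigma_0)Hz\,ds+dW\ \text{ on }\mathbb R. \tag{12}$$
Applying the bounded multiplier $\sigma_0/(\delta\hat H)$ to $\dot V$ and returning to slow time gives $z(t/\varepsilon)$ plus a noise with density $N_2$. Adding $y_1$ reproduces (1). Thus (12) is at least as informative as (1).

For a step function $f$ on $[0,T]$, let $|f|_N$ be its Cameron–Martin norm. This is the supremum of $\int fg$ over $g\in L^2[0,T]$ with $E(\int ge)^2\le1$. Then
$$|f|_N^2\le K\int|\hat f|^2(1+|\omega|)^\gamma d\omega<\infty,\qquad|f|_{N_1}\to|f|_N. \tag{13}$$
To verify the limit, first note that $|f|_{N_1}\ge|f|_N$. By the Riesz theorem, $\int fg=\langle\rho,\hat g\rangle$ in $L^2(N\,d\omega/2\pi)$, for some $\rho$ of norm $|f|_N$. Hence $|f|^2_{N_1}\le(2\pi)^{-1}\int|\rho|^2N^2/N_1$, and dominated convergence applies.

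**Lemma A.3:** *Fix a skeleton, and a partition of $[0,T]$ that contains its points and the jumps of $\varphi$. Suppose that the number of intervals is bounded and that each has fast length at least $4L$. Let $P$ be the conditional law of $V$ in (12). Let $\widetilde P$ be the law obtained when the drift on each interval is an independent stationary process $\delta H\zeta^{t,i}/\sigma_0$, with the $(t,i)$ of that interval, and is zero outside $[0,T/\varepsilon]$. Then $\|P-\widetilde P\|_{\rm TV}\to0$, and for fixed $\eta\in(0,1)$,*
$$\widetilde P(A)\le2P(A)^{1-\eta}+\text{negligible}.$$
*Both statements are uniform in the skeleton, the partition, and $A$.*

*Proof:* Remove the $L$-neighborhoods of the partition points. By exponential mixing, the remaining pieces of the path can be coupled to independent stationary chains, with negligible failure probability. When the coupling succeeds, the drifts agree outside the $(L+R)$-neighborhoods. By (7), their difference $d$ satisfies $\int d^2\le\delta$, except with negligible probability.

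Given both drifts, the two laws are Gaussian shifts of each other, at total variation distance at most $(\int d^2)^{1/2}$. Hölder's inequality bounds the probability of $A$ under one law by $e^{\int d^2/(2\eta)}$ times the $(1-\eta)$th power of its probability under the other. Average over the coupling, using the concavity of $x^{1-\eta}$. □

### E. Proofs of the Main Results

*Proof of Theorem 3.2:* Let $\chi=\chi(\kappa)$ be the indicator vector of the terminal state. Put $\mathcal R^\varepsilon=E|\chi-p^\varepsilon|^2$. Under $\Pi$ we have $p^0=E[\chi|\mathcal O]$; put $\mathcal R^0=E|\chi-p^0|^2$.

*Step 1: Achievability.* Apply Lemma A.1(i) to each order $2\le q<k$, for which the limiting noise level is zero. Apply it also to $q=k$ if $\sigma<\infty$.

For $q<k$, the limit statistics determine $M_{\mathbf j}(t,\bar\alpha(t))$. The difference between $M_{\mathbf j}$ and $\langle S_q,G_{\mathbf j}\rangle$ is a polynomial in cumulants of lower order. By induction on $q$ and Lemma 3.1, these statistics determine O2). Subtracting the lower order terms from the statistics of order $k$, and using Lemma 3.1 again, gives O3). The limit of $Y$ gives O1).

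Consequently $p^0$ is measurable with respect to the limit statistics. There is thus a bounded continuous function $\Psi$ of finitely many of their values with $E|\Psi-p^0|^2\le\eta$. Evaluating $\Psi$ at the actual statistics gives a variable $\Psi^\varepsilon$ with
$$\lim E|\chi-\Psi^\varepsilon|^2\le\mathcal R^0+\eta. \tag{14}$$

*Step 2: Reduction to a finite list.* We show that $\liminf\mathcal R^\varepsilon\ge\mathcal R^0$. Replacing the law of the skeleton by $\Pi$ changes the risk by $o(1)$.

Give the observer the path O2) of the true skeleton. Also give the observer a randomly ordered list of $J$ skeletons. The list contains the true skeleton and $J-1$ independent samples from $\Pi$ conditioned on that path. This can only reduce the risk, and it leaves a problem with $J$ equally likely hypotheses. Denote the Bayes risk of this problem by $\mathcal R^\varepsilon(\text{list})$, and its analog for O1) and O3) by $\mathcal R^0(\text{list})$.

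*Step 3: The limit for a fixed list.* Take $\gamma=1-1/k$, so that $\delta^{2k}=\varepsilon$, and take $\sigma_0<\sigma$. Replace (1) by (12). Apply Lemma A.3 with one partition for the whole list. On each of its intervals, the polyspectra of orders below $k$ agree under all $J$ hypotheses. Lemma A.2(i) therefore applies, with $h$ equal to the length of the interval.

The intervals are independent under $\widetilde P$, and $y_1$ is a Gaussian shift independent of them. By (13), the joint log-likelihood ratios converge to those of a Gaussian shift experiment. The limiting likelihood ratios have mean one, so the ratios are uniformly integrable and the Bayes risks converge.

Now let $R\to\infty$ and $\sigma_0\uparrow\sigma$. By (6) and (8), the covariances of this experiment converge to those of O1) and O3). If $\sigma=\infty$, the part coming from $V$ tends to zero. Hence
$$\liminf\mathcal R^\varepsilon(\text{list})\ge\mathcal R^0(\text{list}).$$
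Fatou's lemma gives $\liminf\mathcal R^\varepsilon\ge E\mathcal R^0(\text{list})$.

*Step 4: Removing the list.* By (13), the law of O1) and O3) given $\kappa$ has a positive density $f_\kappa$ relative to the law of pure noise. The posterior mean given the list is
$$\sum_j\chi(\kappa_j)f_{\kappa_j}\Big/\sum_jf_{\kappa_j}.$$
Given O2), the $J-1$ added skeletons are independent of each other and of the observation. By the strong law of large numbers, the ratio converges to $p^0$ as $J\to\infty$. Thus $E\mathcal R^0(\text{list})\to\mathcal R^0$, which proves the lower bound.

Finally, $E|p^\varepsilon-\Psi^\varepsilon|^2=E|\chi-\Psi^\varepsilon|^2-\mathcal R^\varepsilon$. With (14), this proves assertion 2). Since $\Psi^\varepsilon$ converges in distribution to $\Psi$ and $\eta$ is arbitrary, $p^\varepsilon$ converges in distribution to $p^0$. The conditional variance of $\theta(T)$ is a continuous function of $p^\varepsilon$, so (4) follows. □

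*Proof of Corollary 3.3:* If the limit is infinite, apply Theorem 3.2 with $k=2$ and $\sigma=\infty$.

Otherwise, take the system of Section V-B with $k=2$, $c_1=c_2$, and $\bar\alpha(T)$ nondegenerate. The averaged observation is then independent of $\bar\alpha$, so the averaged filter is constant. By Lemma 3.1, some $\mathbf j$ of order two has $M_{\mathbf j}(1)\ne M_{\mathbf j}(2)$. By Lemma A.1(i), the limit of $U_{\mathbf j}(T)-U_{\mathbf j}(t)$ is correlated with $\bar\alpha(T)$ when $t$ is close to $T$. A bounded continuous function of this statistic thus has strictly smaller limiting risk than any constant. Hence $p^\varepsilon$ does not converge to a constant. □

*Proof of Theorem 4.1:* Here $\Lambda=\delta^{2k}/\varepsilon$ is a positive power of $1/\delta$. Fix a small $\eta>0$. Put
$$u_0=\sqrt{\log\Lambda}/\Lambda,\qquad u_*=K_0\log\Lambda/\Lambda,$$
where $K_0$ is a large constant.

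*Step 1: A decision rule.* For each pair $i\neq j$, choose a combination of Wick polynomials of order $k_{ij}$ with
$$M(j)-M(i)=\langle S_{k_{ij}}(j)-S_{k_{ij}}(i),G\rangle=1 .$$
If $k_{ij}=k$, Lemma 3.1 allows us to require also that $\sigma^{2k}\|G\|^2\le(1+\eta)/d_{ij}^2$. Use the opposite combination for $(j,i)$.

Let $\psi_{ij}(I)$ be the average of this combination over $I$, minus $M(i)$. Then $\psi_{ji}=1-\psi_{ij}$. Call $i$ the *winner* on $I$ if $\psi_{ij}(I)<1/2$ for all $j\ne i$. If there is no winner, choose group $1$. Set
$$u_{ij}=\frac{2(1+\eta)^2\log\Lambda}{(1-\eta)^3\Lambda d_{ij}^2}\quad\text{if }k_{ij}=k,\qquad u_{ij}=u_0\quad\text{otherwise}.$$
Let $\hat\imath$ be the winner on $[T-2u_*,T-u_*]$, and $\hat\jmath$ the winner on $[T-u_0,T]$. Decide $\hat\jmath$ if $\hat\jmath\ne\hat\imath$ and $\psi_{\hat\imath\hat\jmath}([T-u_{\hat\imath\hat\jmath},T])>1-\eta$. Otherwise decide $\hat\imath$.

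*Step 2: Upper bound.* Two or more Poisson points fall in $[T-2u_*,T]$ with probability $O(u_*^2)$. Exclude this event, and apply Lemma A.1(ii).

Suppose that the group is $i$ throughout this interval. Then $\hat\imath=i$ except with probability $O(\Lambda^{-2})$, for $K_0$ large. Each event $\psi_{ij}([T-u_{ij},T])>1-\eta$ has probability $O(\Lambda^{-1-\eta})$. The error probability is therefore $o(1/\Lambda)$.

Suppose instead that there is one change, from $i$ to $j$, at time $T-u$.

- If $u_{ij}\le u\le u_*$, then with probability tending to one, $\hat\imath=i$, $\hat\jmath=j$, and the threshold is exceeded.
- If $u>u_*$, then with probability tending to one, $\hat\jmath=j$ and the threshold is exceeded for every possible $\hat\imath\ne j$.

These two cases contribute $o(u_*)$ to the error. A change from $i$ to $j$ with $u<u_{ij}$ has probability $(P(\bar\alpha(T)=i)\bar q_{ij}+o(1))u_{ij}$. Summing over the pairs and letting $\eta\to0$ gives the upper bound in (5).

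*Step 3: Lower bound.* Reveal the chain up to time $T-u_*$, and let its state at that time lie in $\mathcal M_i$. Subtract the known signal before $T-u_*$, and subtract $\varphi'\bar\theta(i)$ afterwards. The problem now depends on the past only through this state, and the signal is supported on $[T-u_*,T]$. Pass to (12) on that interval, with $\sigma_0<\sigma$. Let $A$ be the event that the optimal decision differs from $i$.

Let $P^0$ be the law of the observation given no Poisson point after $T-u_*$. Let $P^{j,u}$ be its law given exactly one point, at $T-u$, that leads to group $j\ne i$. The first event has probability $1-o(1)$. The second has density $\bar q_{ij}+o(1)$, uniformly in $u\le u_*/2$.

If $P^0(A)\ge(\log\Lambda)^2/\Lambda$, the conditional error already exceeds the required order. So assume that $P^0(A)<(\log\Lambda)^2/\Lambda$.

Fix $j$ with $k_{ij}=k$, and let $\widetilde d_{ij}^{\,2}$ be the constant $\Gamma_{22}$ of Lemma A.2 for the pair $(i,j)$. Consider
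$$u_0\le u\le\frac{2(1-3\eta)\log\Lambda}{\Lambda\widetilde d_{ij}^{\,2}}. \tag{15}$$
For $K_0$ large, this range lies below $u_*/2$. Apply Lemma A.3 with the partition points $T-u_*$, $T-u$, and $T$, and average over the states in the skeleton. This gives laws $\widetilde P^0$ and $\widetilde P^{j,u}$.

By (13), the shift of $y_1$ caused by the change has squared norm $O(u^{1-\gamma})\to0$. We may therefore take $y_1$ to be pure noise under both new laws. Then
$$\|P^{j,u}-\widetilde P^{j,u}\|_{\rm TV}\to0,\qquad\widetilde P^0(A)\le\Lambda^{-1+\eta+o(1)}.$$

The two new laws differ only on the last interval, whose fast length $n$ satisfies $n\delta^{2k}=\Lambda u\to\infty$. Apply Lemma A.2(ii) there, and integrate over the other, independent, components. This gives
$$\widetilde P^{j,u}(A)\le\Lambda^{(1+\eta)(1-3\eta)-1+\eta+o(1)}+o(1)\to0,$$
uniformly over (15).

Thus, after any change in the range (15), the decision is still $i$ with probability tending to one, and it is wrong. Integrate over $u$ and sum over $j$ and $i$ to obtain
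$$\liminf\frac{\Lambda P_e^\varepsilon}{\log\Lambda}\ge(1-3\eta)\sum_{i\ne j:\ k_{ij}=k}\frac{2P(\bar\alpha(T)=i)\bar q_{ij}}{\widetilde d_{ij}^{\,2}} .$$
Let $\eta\to0$, $R\to\infty$, and $\sigma_0\uparrow\sigma$. Then $\widetilde d_{ij}\to d_{ij}$ by (6) and (8), and (5) follows. □

*Proof of Proposition 4.2:* We use the dimension count familiar from [19]. Put $m=m_i+m_j$, $Q=\operatorname{diag}(\widetilde Q^i,\widetilde Q^j)$, and $\nu=(\nu^i,-\nu^j)$. Let $D$ be the diagonal matrix of the centered signal values.

Let $\mathcal V_0$ be spanned by the vector of ones. Let $\mathcal V_{q+1}$ be spanned by $\mathcal V_q$ and the vectors $e^{sQ}Dv$, with $s\ge0$ and $v\in\mathcal V_q$. The joint moments of the two fluctuations agree up to order $q$ if and only if $\nu$ annihilates $\mathcal V_q$.

If this holds for $q=m-1$, then the $m$ nested spaces $\mathcal V_0,\dots,\mathcal V_{m-1}$ have dimensions between $1$ and $m-1$. Two consecutive spaces coincide, and the sequence is constant from then on. All moments therefore agree, and $k_{ij}=\infty$. The system of Section V-B attains the bound. □
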